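# Fragments of qualitative timeline-based planning with exponential deterministic automata: a pure-past characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategy synthesis for timeline-based planning relies on a deterministic automaton for the solution plans. Even for qualitative problems, the smallest such automaton can be doubly exponential. Eager rules are known to avoid this blowup. We determine all the fragments of qualitative planning that avoid it, among those defined by the form of the rules rather than by the variables and values they mention. For such a fragment, three conditions are equivalent: its problems have singly exponential deterministic automata; they translate in polynomial time into pure-past LTL; and in each rule, all but logarithmically many disjuncts have a polynomially bounded *alternation number*. We also show that no restriction is needed once future operators are allowed: every planning problem, with constants in binary, translates in polynomial time into metric temporal logic with past. Throughout, time is discrete, plans are finite, and the size of a formula counts its distinct subformulas.

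## 1. Introduction

Timeline-based planning describes a system through the histories of its components, called timelines, and through synchronization rules that relate them [Mus94, COU16]. When part of the system is controlled by an environment, one needs a strategy instead of a plan. Deciding whether a strategy exists is 2EXPTIME-complete [GMO+20], and synthesis proceeds by solving a game on a deterministic finite automaton (DFA) of doubly exponential size [AGG+24].

Qualitative problems, whose rules only compare the order of events, have nondeterministic automata of singly exponential size [DGLM20]. Della Monica, Montanari and Sala [DMS25], revising [ADG+24], showed that determinizing these automata can cost a second exponential. They also introduced the *eager* fragment, which has singly exponential DFAs. Eager rules have no disjunction and obey a further restriction on their conjunctions. Their paper asks whether the second restriction is necessary, whether the fragment is maximal, and whether it can be characterized by a temporal logic.

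We answer these questions by describing every fragment for which their approach can succeed. We attach to each qualitative rule an *index*, obtained from a quantity that is measured on each disjunct separately. The main result is the following (Theorem 3.5).

> Let a fragment of qualitative planning be defined by the form of its rules. It has singly exponential DFAs if and only if it translates in polynomial time into pure-past LTL, if and only if its rules have logarithmic index.

Thus, whenever small DFAs exist for a fragment, one construction finds them, and their states are the truth values of polynomially many past formulas. Disjunction-free rules qualify, so the second eager restriction is unnecessary and the eager fragment is not maximal. Arbitrarily wide disjunctions also qualify if their disjuncts look only into the past, in the spirit of [AGGM23], or quantify a single token.

Our second result (Theorem 7.1) concerns the whole formalism. Every planning problem translates in polynomial time into metric temporal logic with past, without auxiliary propositions. Since rules are first-order properties, some translation exists by Kamp's theorem [Kam68]; the issue is its size. The closest earlier result encodes a restricted class of problems in a logic with freeze quantifiers [DGM+17, GGMR18].

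Several ideas come from earlier work. The lower bound extends the antichain argument of [DMS25]. Finding a least match by propagating lower bounds is the standard method for min-closed constraints [JC95], and it is used for conjunctive queries in [GKS06]. Summarizing excursions by loops goes back to Shepherdson [She59]. The view of a past formula as a cascade of one-bit memories is that of Maler and Pnueli [MP90].

Section 2 fixes the notation. Section 3 defines the index and states the characterization. Section 4 proves the lower bound. Section 5 turns rules into reachability questions, and Section 6 derives the pure-past translation, with one technical lemma proved in Appendix A. Section 7 treats arbitrary problems, and Section 8 concludes.

## 2. Background

### 2.1. Timeline-based planning

We follow [DMS25]. A *state variable* has a finite set of values and a relation telling which value may follow which. Each value has a minimum and a possibly infinite maximum duration. A *token* is an interval of positive length, with integer endpoints, labelled by a value. A *plan* with horizon $T\ge1$ gives each state variable a *timeline*: a sequence of consecutive tokens that covers $[0,T]$ and respects these constraints.

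A *term* is a natural number, or $\mathrm{start}(a)$ or $\mathrm{end}(a)$ for a token name $a$. An *atom* $t_1\le_{l,m}t_2$ states that $l\le t_2-t_1\le m$, where $m$ may be infinite. Its strict version also requires $t_1<t_2$. A *statement* has the form
$$E=\exists a_1[x_1=\nu_1]\dots a_n[x_n=\nu_n].\ \mathcal C,$$
where the *clause* $\mathcal C$ is a conjunction of atoms. A *rule* has one of the forms
$$a_0[x_0=\nu_0]\to E_1\vee\dots\vee E_k,\qquad \top\to E_1\vee\dots\vee E_k .$$
In the first form the clauses may mention $a_0$, and the tokens of $x_0$ with value $\nu_0$ are the *triggers*. The second form is *triggerless*.

A *match* of $E$ sends each name to a token with the prescribed variable and value, so that all atoms hold. The statement *holds for* a trigger $\tau$ if some match sends $a_0$ to $\tau$. A rule of the first form is satisfied if, for each trigger, one of its statements holds. A triggerless rule is satisfied if one of its statements has a match.

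**Definition 2.1 (Planning problem).** A *planning problem* $P$ is a finite set of state variables and rules. A *solution* is a plan that satisfies all the rules. The problem is *qualitative* if durations are unconstrained and all atoms have the form $t_1\le t_2$ or $t_1<t_2$, with no numerical terms.

We assume that every qualitative statement is *consistent*: its atoms, together with $\mathrm{start}(a)<\mathrm{end}(a)$ for each name, have a solution in $\mathbb N$. We also assume that it quantifies at least one token. Both assumptions can be enforced in polynomial time. Inconsistent statements can be deleted, and a rule with a consistent statement that quantifies no token is always satisfied.

### 2.2. Words and temporal logic

The *word* of a plan has positions $0,\dots,T$. The proposition $\mathsf s(x,\nu)$ holds where a token of $x$ with value $\nu$ starts, and $\mathsf e(x,\nu)$ holds where one ends. The encoding of [DMS25] omits the last position. This changes DFA sizes by at most a singly exponential factor.

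Formulas of MTL+P are built from propositions with Boolean connectives, until $\mathsf U$, since $\mathsf S$, and the operators $\mathsf X^c$ and $\mathsf Y^c$, with $c$ in binary. At position $q$:

- $\mathsf X^c\varphi$ holds if position $q+c$ exists and satisfies $\varphi$;
- $\varphi\,\mathsf U\,\psi$ holds if $\psi$ holds at some $p\ge q$ and $\varphi$ holds on $[q,p)$.

The operators $\mathsf Y^c$ and $\mathsf S$ are their mirror images. LTL+P allows only $c=1$. A formula is *pure past* if its only temporal operators are $\mathsf Y=\mathsf Y^1$ and $\mathsf S$.

Formulas are stored with shared subformulas. Their *size* is the number of distinct subformulas plus the length of the constants. A formula *defines* $P$ if it holds at the last position of exactly the words of the solutions of $P$.

A pure-past formula of size $z$ has a DFA with at most $2^z+1$ states, which records the subformulas true at the current position (see [DDFR20]).

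The words of plans are defined by a formula of polynomial size, which states the following for each variable $x$.

- The first position has one start and no end. The last has one end and no start. Every other position has one of each or neither.
- Each $\mathsf e(x,\nu)$ implies $\mathsf Y\big(\neg\bigvee_{\nu'}\mathsf s(x,\nu')\ \mathsf S\ \mathsf s(x,\nu)\big)$.
- A simultaneous end and start respect the transition relation.
- At each end, the preceding start lies at an allowed distance.

The last condition uses windows of binary length, built by doubling with $\mathsf Y^c$. It is vacuous for qualitative problems, for which the formula is pure past. It therefore suffices to translate each rule correctly on words of plans.

## 3. The well-behaved fragments

Whether a rule is eager depends on its clauses, and not on the variables and values in its quantifiers. We consider all the fragments that share this feature.

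**Definition 3.1 (Generic rule, fragment).** Let $R$ be a qualitative rule, with the quantified names of different statements renamed apart. Give each name $a$, the trigger name included, a fresh state variable $y_a$ with values $0,1$ and all transitions allowed. The *generic rule* $R^\circ$ is obtained by replacing each quantifier $a[x=\nu]$ with $a[y_a=1]$. The problem $P_R$ consists of these variables and the rule $R^\circ$.

A *fragment* is a class of qualitative rules that contains $R^\circ$ whenever it contains $R$. Its *problems* are the qualitative problems all of whose rules belong to it.

The next definition measures how irregularly a statement can treat successive triggers while its outcome still depends on the future.

**Definition 3.2 (Alternation number, index).** Let $E$ be a statement of a generic rule with a trigger. A *$d$-alternation* of $E$ consists of a position $r$, two plans $\pi^+,\pi^-$ with horizons greater than $r$, and triggers $\tau_1,\dots,\tau_{2d}$ in temporal order, such that:

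1. the words of $\pi^+$ and $\pi^-$ agree before $r$, and every $\tau_i$ ends before $r$;
2. in $\pi^+$, the statement $E$ holds for $\tau_i$ exactly when $i$ is odd;
3. in $\pi^-$, it holds for no $\tau_i$.

The *alternation number* $\mathrm{alt}(E)\in\mathbb N\cup\{\infty\}$ is the supremum of such $d$, and is $0$ if there is none. The *index* $\kappa(R)$ is the largest $\kappa$ such that at least $\kappa$ statements of $R^\circ$ have alternation number at least $2^\kappa$. Triggerless rules have index $0$.

As an example, take the clause used in the lower bound of [DMS25]:
$$\mathrm{start}(a_0)\le\mathrm{start}(a_1)\le\mathrm{end}(a_0)\le\mathrm{start}(a_2).$$
Its alternation number is infinite. Use well-separated triggers, start a token for $a_1$ inside each odd one, and provide a token for $a_2$, after $r$, only in $\pi^+$.

Call a statement *past* if every quantified name occurs in its clause, and the clause forces every term occurring in it to be at most $\mathrm{end}(a_0)$.

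**Proposition 3.3.** *A past statement has alternation number $0$. A statement that quantifies one token has alternation number at most $1$.*

*Proof.* For a past statement, a match for $\tau_1$ in $\pi^+$ constrains only events before $r$. It therefore yields a match in $\pi^-$.

Suppose that a statement with one quantified token has a 2-alternation, and consider the tokens that witness it for $\tau_1$ and $\tau_3$ in $\pi^+$. Neither ends before $r$, since it would then be present in $\pi^-$. Neither starts at or after $r$, since it would then serve $\tau_2$ too. So they are the same token. An atom that relates this token to both $\tau_1$ and $\tau_3$ also relates it to $\tau_2$, which lies between them. This is a contradiction. ∎

The index controls both automata and formulas.

**Theorem 3.4.**

1. *If a qualitative rule $R$ has index $\kappa\ge1$, then every DFA for the solutions of $P_R$ has at least $2^{2^\kappa/(\kappa+1)}$ states.*
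2. *Given a qualitative problem $P$ and an upper bound $\kappa$ on the indices of its rules, a pure-past formula defining $P$ can be computed in time polynomial in $|P|$ and $2^\kappa$.*

The two parts are proved in Sections 4 and 6.

**Theorem 3.5 (Characterization).** *For every fragment $\mathcal F$, the following are equivalent.*

1. *For some polynomial $p$, every problem $P$ of $\mathcal F$ has a DFA with at most $2^{p(|P|)}$ states.*
2. *The problems of $\mathcal F$ are defined by pure-past formulas of polynomial size.*
3. *Such formulas can be computed in polynomial time.*
4. *The rules of $\mathcal F$ satisfy $\kappa(R)=O(\log|R|)$.*

*Proof.* Clearly (3) implies (2), and (2) implies (1) by Section 2.2. If $R\in\mathcal F$, then $P_R$ is a problem of $\mathcal F$ of size polynomial in $|R|$. Hence (1) implies (4) by Theorem 3.4(1). Finally, (4) implies (3) by Theorem 3.4(2). ∎

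Condition (4) says that, in each rule, all but logarithmically many statements have polynomially bounded alternation number. When it holds, the DFA can be built in exponential time. So can a winning strategy, if there is one, for the reachability game played on it as in [DMS25].

**Corollary 3.6.** *The conditions of Theorem 3.5 hold for every fragment whose rules have $O(\log|R|)$ statements that are not past and quantify more than one token. In particular, they hold for disjunction-free rules, and thus for eager rules.*

*Proof.* By Proposition 3.3, the index is at most the number of such statements. ∎

**Corollary 3.7.** *Fix finitely many qualitative statements. Let $\mathcal F$ consist of the rules with a trigger that are disjunctions of copies of them, with arbitrary variables and values. If all these statements have finite alternation number, then $\mathcal F$ satisfies Theorem 3.5. Otherwise, for every $k\geq 1$, some problem of $\mathcal F$ with $k$ statements needs $2^{2^k/(k+1)}$ DFA states.*

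*Proof.* In the first case the index is bounded. In the second, the disjunction of $k$ copies of a statement with infinite alternation number has index $k$. ∎

## 4. Rules for which no exponential automata exist

*Proof of Theorem 3.4(1).* Let $E_1,\dots,E_\kappa$ be statements of $R^\circ$ with alternation number at least $2^\kappa$. Let $S_1,\dots,S_m$ be the subsets of $\{1,\dots,\kappa\}$ of size $\lfloor\kappa/2\rfloor$. Then
$$2^\kappa/(\kappa+1)\le m\le2^{\kappa-1}.$$

For each $j\le\kappa$, fix a $2m$-alternation of $E_j$, with position $r_j$, plans $\pi_j^\pm$, and triggers $\tau^j_1,\dots,\tau^j_{4m}$. For $l=1,\dots,m$, *select* $\tau^j_{4l-1}$ if $j\in S_l$, and $\tau^j_{4l}$ otherwise. The selected triggers start after $0$, do not touch each other, and end before $r_j$.

Let $K$ exceed all the horizons, and put $r=(2m+2)K$. Retime $\pi_j^+$ and $\pi_j^-$ by strictly increasing maps that agree on $[0,r_j]$ and fix $0$. Choose them to send the $l$-th selected trigger to $I_l=[2lK,(2l+1)K]$, the position $r_j$ to $r$, and the horizon to $r+K$. Qualitative statements are unaffected by retiming. Now $E_j$ holds for a trigger on $I_l$ in $\pi_j^+$ exactly when $j\in S_l$, and it holds for no such trigger in $\pi_j^-$.

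For $Z\subseteq\{1,\dots,m\}$ and $l\le m$, define a plan $\pi_{Z,l}$ as follows.

- The triggers are the intervals $I_i$ with $i\in Z$. The gaps between them are $0$-tokens.
- The timelines of the names quantified in $E_j$ come from $\pi_j^-$ if $j\in S_l$, and from $\pi_j^+$ otherwise.
- Every other timeline is a single $0$-token, so all other statements fail.

This is well defined because, in $R^\circ$, different names use different variables. The trigger on $I_i$ is satisfied exactly when $S_i\setminus S_l\ne\emptyset$, that is, when $i\ne l$. Hence $\pi_{Z,l}$ is a solution if and only if $l\notin Z$.

The word of $\pi_{Z,l}$ depends only on $Z$ before position $r$, and only on $l$ from $r$ on. The $2^m$ prefixes must therefore lead to different states. ∎

## 5. From rules to reachability

This section applies to arbitrary statements, qualitative or not.

**Definition 5.1 (System).** A *system* $\Gamma$ consists of a finite set $V$ of *tracks* and a finite set of *moves* $(u,\theta,c,v)$. Here $u,v\in V$, the *guard* $\theta$ is a formula, and $c\in\mathbb Z$. Every track $v$ has the *weakening* move $(v,\top,-1,v)$.

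On a word with positions $0,\dots,T$, the system determines a graph with nodes $V\times[0,T]$. A move gives an edge $(u,q)\to(v,q+c)$ whenever $\theta$ holds at $q$ and $0\le q+c\le T$. If $\theta$ holds at $q$ and $q+c>T$, the node $(u,q)$ is *bad*. We write $\leadsto$ for reachability, and $\leadsto_r$ for reachability through positions at most $r$.

A move represents a constraint on assignments $\xi:V\to[0,T]$:
$$\text{at every position }q\text{ satisfying }\theta,\quad \xi_u\ge q\ \text{ implies }\ \xi_v\ge q+c. \tag{1}$$

The system $\Gamma_E$ of a statement $E$ has the tracks $\mathrm{start}(a)$ and $\mathrm{end}(a)$ for every name $a$, the trigger name included. Besides weakening, it has the following moves.

- **Order.** The atoms without numerical terms, and the conditions $\mathrm{start}(a)<\mathrm{end}(a)$, are conjunctions of inequalities $\xi_v\ge\xi_u+c$. Each inequality gives the move $(u,\top,c,v)$.
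- **Events.** A requirement that $\theta$ hold at position $\xi_v$ gives the move $(v,\neg\theta,1,v)$. For a name $a[x=\nu]$, we require $\mathsf s(x,\nu)$ at its start and $\mathsf e(x,\nu)$ at its end. Atoms with numerical terms are also requirements of this kind, since $\mathsf Y^c\top$ says that the position is at least $c$.
- **Tokens.** A name $a[x=\nu]$ gives the move $(\mathrm{end}(a),\mathsf Y\mathsf e(x,\nu),-1,\mathrm{start}(a))$. It says that $\mathsf e(x,\nu)$ does not occur strictly between the two endpoints.

On the word of a plan, the assignments that satisfy (1) for all these moves are exactly the matches of $E$. Write $s$ for the track $\mathrm{end}(a_0)$.

**Lemma 5.2.** *Let a trigger end at $t$, and let $X$ be the set of nodes reachable from $V\times\{0\}$ and $(s,t)$. Every match $\xi$ for this trigger satisfies $\xi_v\ge q$ for all $(v,q)\in X$. Such a match exists if and only if $X$ contains neither a bad node nor $(s,t+1)$.*

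*A statement of a triggerless rule has a match if and only if no bad node is reachable from $V\times\{0\}$.*

*Proof.* For a match $\xi$ with $\xi_s=t$, consider the set $\{(v,q):q\le\xi_v\}$. It contains the initial nodes and is closed under edges. It contains neither a bad node nor $(s,t+1)$.

Conversely, suppose that $X$ avoids these nodes, and put $\xi_v=\max\{q:(v,q)\in X\}$. By weakening, $X=\{(v,q):q\le\xi_v\}$. So $\xi$ satisfies (1), and $\xi_s=t$. The triggerless case is the same. ∎

## 6. Pure-past formulas defining solution plans

### 6.1. Signals and stores

A *signal* is a vector of pure-past formulas, read as a bit string that depends on the position $r$. The *cost* of a construction is the number of subformulas it adds to those it is given. All our constructions take time polynomial in their cost. Any polynomial-time function of the current and previous values of signals is a signal of polynomial cost, by means of a Boolean circuit and $\mathsf Y$.

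**Lemma 6.1.** *Let $g$ be a signal, and let $F$ be a Boolean circuit that is monotone in its last input. The sequence given by $f(-1)=0$ and $f(r)=F(g(r),f(r-1))$ is the signal $F(g,\top)\ \mathsf S\ F(g,\bot)$.*

*Proof.* By monotonicity, $f(r)=F(g(r),0)\vee(F(g(r),1)\wedge f(r-1))$. This is the recurrence of $\mathsf S$. ∎

We can thus define bits one after another. Each may depend arbitrarily on the earlier bits, and monotonically on its own previous value. The next lemma keeps a small set of *keys*, which are bit strings of a fixed length, in this way.

**Lemma 6.2 (Store).** *Let a signal list a set $\mathit{In}(r)$ of keys. Let $\mathit{keep}(U,r)$ be computed by a circuit from a key $U$ and from signals. Put $S(-1)=\emptyset$ and*
$$S(r)=\mathit{In}(r)\cup\{U\in S(r-1):\mathit{keep}(U,r)\}.$$
*If always $|S(r)|\le N$, then there is a signal with $N$ slots that holds each key of $S(r)$ in exactly one slot, and holds no other key. A key that is kept and is not in $\mathit{In}(r)$ never moves to a lower slot. The cost is polynomial in $N$ and in the sizes of the list and the circuit.*

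*Proof.* Say that a stored key *survives* if it is kept and is not in $\mathit{In}(r)$. Put $W_1=\mathit{In}(r)$ and process the slots in increasing order.

- If $W_i=\emptyset$, slot $i$ retains its key if the key survives, and is otherwise marked empty. Put $W_{i+1}=\emptyset$.
- If $W_i\ne\emptyset$, slot $i$ takes the least key of $W_i$. The set $W_{i+1}$ consists of the other keys of $W_i$, and the old key of slot $i$ if it survives.

The sizes of the sets $W_i$ do not increase. If $W_{N+1}$ were nonempty, then $S(r)$ would have $N+1$ different keys. So no key is lost.

The set $W_i$ depends only on the given signals and the lower slots. Each content bit of slot $i$ is overwritten when $W_i\neq\emptyset$, and is unchanged otherwise. The slot is occupied if $W_i\ne\emptyset$, or if it was occupied and its key survives. Lemma 6.1 applies to the content bits, and then to the occupancy bit. ∎

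### 6.2. Cells

A *unit system* has pure-past guards and offsets $c\in\{-1,0,1\}$. The system of a qualitative statement is a unit system.

Suppose that signals mark some nodes as *sources* and some as *targets*. For $-1\le t\le r$, define
$$\begin{aligned}
B(t,r)&=\{v:\ \text{some source at a position}\le t\ \leadsto_r\ (v,r)\},\\
A(t,r)&=\{u:\ (u,r)\ \leadsto_r\ \text{some target at a position}>t\}.
\end{aligned}$$
Say that $t$ is *refuted at* $r$ if a path through positions at most $r$ leads from a source at a position $\le t$ to a target at a position $>t$. Splitting such a path at its rightmost position gives
$$t\text{ is refuted at }r\iff A(t,r')\cap B(t,r')\ne\emptyset\text{ for some }r'\in[t,r]. \tag{2}$$

**Lemma 6.3 (Cells).** *For every unit system with sources and targets, there are a number $M$, polynomial in $|V|$, and numbers $\mathrm{cell}(t,r)\in\{1,\dots,M\}$, for $-1\le t\le r$, with the following properties.*

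1. *The number $\mathrm{cell}(t,r)$ does not increase with $r$, and $\mathrm{cell}(-1,r)=1$.*
2. *The sets $A(t,r)$ and $B(t,r)$ depend on $t$ only through $\mathrm{cell}(t,r)$. For $t<r$, the number $\mathrm{cell}(t,r)$ depends on $t$ only through $\mathrm{cell}(t,r-1)$.*
3. *The tables of these two dependencies, and the number $\mathrm{cell}(r,r)$, are signals. Their cost is polynomial in the numbers of tracks and moves.*

The proof is in Appendix A. At position $r$, we write $A_\rho$ and $B_\rho$ for the sets attached to cell $\rho$.

### 6.3. Pending triggers

Fix a generic rule with a trigger and with statements $E_1,\dots,E_k$. Let $\Gamma$ be the disjoint union of their systems. Let $V_j$ be the tracks of $E_j$, and let $s_j$ be its copy of $\mathrm{end}(a_0)$. All nodes $(s_j,q)$ are both sources and targets. All nodes at position $0$ are sources too.

We identify a trigger with the position $t$ where it ends. Let $J(t,r)$ be the set of those $j$ for which $t$ is refuted at $r$ by a path on the tracks $V_j$. Say that $E_j$ is *settled* in a set $B$ of tracks if $B\cap V_j$ contains no start term, and no atom of $E_j$ relates two different members of $B\cap V_j$.

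**Lemma 6.4.** *Consider a plan with horizon at least $r$.*

1. *Let $t<r$ be a trigger. If $j\notin J(t,r)$ and $E_j$ is settled in $B(t,r)$, then $E_j$ holds for $t$.*
2. *Let $t_1<\dots<t_{2d}<r$ be triggers with the same set $B=B(t_i,r)$. Suppose that $E_j$ is not settled in $B$, and that $j\in J(t_i,r)$ exactly for even $i$. Then $\mathrm{alt}(E_j)\ge d$.*

*Proof.* Let $t<r$ be a trigger with $j\notin J(t,r)$. For $v\in V_j$, let $\xi_v$ be the last position at which track $v$ is reached, through positions at most $r$, from the sources at positions $\le t$. Then $\xi_{s_j}=t$. Call $v$ *placed* if $\xi_v<r$, that is, if $v\notin B(t,r)$. The three kinds of moves give three facts.

- If $v$ is placed and $u\le v$ or $u<v$ is an atom, then $u$ is placed and $\xi$ satisfies the atom. The same holds for the conditions $\mathrm{start}(a)<\mathrm{end}(a)$.
- The event of a placed term $v$ occurs at $\xi_v$.
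- If both terms of a name are placed, they delimit a token. If only its start is placed, the token that starts there does not end before $r$. We call this token *open*.

*Part 1.* All unplaced terms are ends of open tokens. Give them their actual values, which are at least $r$. Every atom holds, since no atom relates two different unplaced terms and the statement is consistent.

*Part 2.* The edges between positions at most $r$ depend only on the letters before $r$. By Lemma 5.2, in every plan that keeps these letters, $E_j$ fails for $t_i$ when $i$ is even. We construct two such plans. In both, each timeline is cut at $r$ and continued with $0$-tokens, except as stated.

To construct $\pi^+$, take a solution $\eta$ in $\mathbb N$ of the atoms of $E_j$ and the conditions $\mathrm{start}(a)<\mathrm{end}(a)$. Put each $v\in B\cap V_j$ at position $r+1+\eta_v$. If only the end of a name is in $B$, prolong its open token to that position. If both terms are in $B$, create a new $1$-token. These choices do not conflict, since each name has its own timeline. They depend only on $B$. By the three facts, they complete a match for every $t_i$ with $i$ odd.

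In $\pi^-$, no $1$-token starts at or after $r$. By Lemma 5.2, a match for any $t_i$ must put every term of $B\cap V_j$ at or after $r$. If one of these terms is a start, there is no match. Otherwise, as $E_j$ is not settled, it has an atom $\mathrm{end}(a)\le\mathrm{end}(b)$, possibly strict, with $a\ne b$ and both terms in $B$. End the open token of $b$ at $r$, and that of $a$ at $r+1$. A match must use these two tokens, and so violates the atom. ∎

A trigger $t\le r$ is *pending at* $r$ unless, for some $r'\in(t,r]$, some $E_j$ with $j\notin J(t,r')$ is settled in $B(t,r')$. By Lemma 6.4(1), a trigger that is no longer pending is satisfied. The *record* of a pending trigger is the pair $(\mathrm{cell}(t,r),J(t,r))$.

**Lemma 6.5.** *If the rule has index $\kappa$, then at each position the pending triggers have at most $N=M(4k+1)4^\kappa+1$ different records.*

*Proof.* At most one trigger ends at $r$. List the other pending triggers of one cell in temporal order.

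Suppose that the truth value of $j\in J(t,r)$ changes at least $2d\geq 2$ times along the list. Some trigger in the list has $j\notin J(t,r)$ and is pending, so $E_j$ is not settled in this cell. We can then extract $2d$ triggers as in Lemma 6.4(2). Hence $\mathrm{alt}(E_j)\ge d$.

By the definition of the index, at most $\kappa$ statements have alternation number at least $2^{\kappa+1}$. Each of the others changes fewer than $2^{\kappa+2}$ times. These changes cut the list into at most $k2^{\kappa+2}+1$ pieces. Within a piece, $J(t,r)$ takes at most $2^\kappa$ values. Summing over the $M$ cells gives the bound. ∎

*Proof of Theorem 3.4(2).* First take a generic rule with a trigger. We show that the set of records is a signal.

When a trigger ends at $r$, the record $(\mathrm{cell}(r,r),\emptyset)$ is created. By Lemma 6.3 and (2), an old record $(\rho,J)$ becomes $(\rho',J')$, where $\rho'\le\rho$ is read from the table and
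$$J'=J\cup\{j:A_{\rho'}\cap B_{\rho'}\cap V_j\ne\emptyset\}.$$
The record is discarded if some $E_j$ with $j\notin J'$ is settled in $B_{\rho'}$.

Define the *level* of $(\rho,J)$ as $M-\rho+|J|$. An update either leaves a record unchanged or raises its level. Apply Lemma 6.2 once for each level, in increasing order, with the bound $N$ of Lemma 6.5. The keys that enter a store are the new record and the updated records of lower stores, provided that they have this level and are not discarded. A key is kept if it is neither changed nor discarded. There are at most $M+k$ levels, so the cost is polynomial in $|R|$ and $2^\kappa$.

Bad nodes occur only at the last position $T$. There, $(v,T)$ is bad exactly when some move from $v$ with offset $1$ has a true guard. By Lemma 5.2, the rule is satisfied if and only if each record $(\rho,J)$ at $T$ has some $j\notin J$ such that no track of $B_\rho\cap V_j$ is bad. This is a Boolean function of signals.

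For a triggerless rule, let the sources be the nodes at position $0$, with no targets. The rule is satisfied if and only if, for some $j$, no track of $B(T,T)\cap V_j$ is bad.

Now let $R$ be any qualitative rule. From a plan, build a plan for $P_R$ as follows. For each name $a[x=\nu]$, give $y_a$ the same token boundaries as $x$, with value $1$ exactly on the $\nu$-tokens. Then $R$ holds in the first plan if and only if $R^\circ$ holds in the second. Our formula for $R^\circ$ mentions only the propositions $\mathsf s(y_a,1)$ and $\mathsf e(y_a,1)$. Replacing them with $\mathsf s(x,\nu)$ and $\mathsf e(x,\nu)$ gives a formula for $R$.

Finally, take the conjunction over all rules, together with the formula for plans. ∎

## 7. Formulas for arbitrary planning problems

Rules of large index have no small pure-past formulas. With future operators, neither the index nor the metric constraints are an obstacle.

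**Theorem 7.1.** *Given any planning problem $P$, with constants in binary, an MTL+P formula defining $P$ can be computed in polynomial time. It uses only the propositions $\mathsf s(x,\nu)$ and $\mathsf e(x,\nu)$. If $P$ is qualitative, the formula can be taken in LTL+P.*

We express reachability in two steps. Call a system *ordered* if its tracks are $1,\dots,m$ and its moves are the weakenings, one *scan* $(v,\sigma_v,1,v)$ for each track, and *jumps* $(u,\theta,c,v)$ with $u<v$. As before, cost does not include the given guards.

**Lemma 7.2.** *For an ordered system and tracks $u<v$, one can compute at polynomial cost a formula $\Lambda_{uv}$ that holds at $p$ exactly when $(u,p)\leadsto(v,p)$. All its new shifts have length $O(C+1)$, where $C$ is the sum of $|c|$ over the jumps.*

*Proof.* We use induction on $v-u$. Let $\Gamma^+$ be the system extended with the *shortcuts* $(u',\Lambda_{u'v'},0,v')$ for $0<v'-u'<v-u$. It has the same reachability relation.

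*Local paths.* We first construct a formula $\gamma$ with two properties:

- if $\gamma$ holds at $p$, then $(u,p)\leadsto(v,p)$;
- $\gamma$ holds at $p$ whenever $\Gamma^+$ has such a path within distance $C+1$ of $p$.

Let $b$ be least with $2^b>2C+2$. Form an acyclic graph with vertices $(w,i)$, for tracks $w$ and $0\le i\le b$. From $(w,i)$ to $(w,i+1)$ there are three arcs, with offsets $0$, $-2^i$ and $2^i$. The third is guarded by a formula $g_{w,i}$, where
$$g_{w,0}=\sigma_w,\qquad g_{w,i+1}=g_{w,i}\wedge\mathsf X^{2^i}g_{w,i}.$$
Each jump or shortcut from $w$ to $w'$ gives an arc from $(w,b)$ to $(w',0)$, with the same guard and offset.

A walk in this graph that respects the guards and stays within the word describes a path of $\Gamma^+$. Conversely, consider a path of $\Gamma^+$ within distance $C+1$ of $p$. Writing its net displacement on each track in binary gives such a walk with the same endpoints.

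Let $d_\mu(p)$ be the largest total offset of a walk that starts at vertex $\mu$ and position $p$ and ends at vertex $(v,b)$. It is $-\infty$ if there is none. For $\mu=(v,b)$ it is $0$. Otherwise it is the maximum of $c+d_{\mu'}(p+c)$ over the enabled arcs from $\mu$, where $c$ is the offset and $\mu'$ the head of the arc.

These numbers have polynomially many bits. The bits of $d_{\mu'}(p+c)$ are read with $\mathsf X^c$ or $\mathsf Y^{-c}$. Circuits for addition and comparison therefore give formulas for all the bits, in reverse topological order. Let $\gamma$ say that $d_{(u,0)}\ge0$. The first property follows by weakening, and the second from the converse above.

*Arbitrary paths.* Put
$$\Lambda_{uv}=\big((\mathsf Y\sigma_v)\ \mathsf S\ \gamma\big)\ \vee\ \big(\sigma_u\ \mathsf U\ \gamma\big).$$
The first disjunct describes a path that weakens on $u$, follows $\gamma$, and scans back on $v$. The second describes a path that scans on $u$, follows $\gamma$, and weakens on $v$. So the formula is sound.

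Conversely, take a path from $(u,p)$ to $(v,p)$ with no repeated node. Its parts on $u$ and on $v$ cover two intervals, each with $p$ as an endpoint. Their intersection has endpoints $p$ and $q$, for some $q$. If $q<p$, then $\sigma_v$ holds on $[q,p)$. If $q>p$, then $\sigma_u$ holds on $[p,q)$. It remains to prove $\gamma$ at $q$.

Consider the subpath from $(u,q)$ to $(v,q)$. The only position that it visits on both $u$ and $v$ is $q$. It uses each jump at most once, so it jumps strictly over at most $C$ positions. Choose $t\in(q,q+C+1]$ that it does not jump over.

If the subpath never visits $t$, it stays below $t$. Otherwise let $(u',t)$ and $(v',t)$ be its first and last visits. Before the first and after the last, it stays below $t$. Since $(u',v')\ne(u,v)$, the part between them is trivial or can be replaced by a shortcut.

Do the same on the left of $q$. The resulting path of $\Gamma^+$ stays within distance $C+1$ of $q$, so $\gamma$ holds at $q$. ∎

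**Lemma 7.3.** *For any system and tracks $u,v$, one can compute at polynomial cost a formula that holds at $p$ exactly when $(u,p)\leadsto(v,p)$.*

*Proof.* Let the tracks be $1,\dots,n$. Call a move *proper* if it is not a weakening. Given formulas $\sigma=(\sigma_v)_v$, a *$\sigma$-path* may use weakenings, the scans $(v,\sigma_v,1,v)$, and at most $2n$ proper moves.

For $\delta\in\{0,1\}$, the existence of a $\sigma$-path from $(u,p)$ to $(v,p+\delta)$ is expressible by Lemma 7.2. Take $2n+1$ layers of copies of the tracks, with scans $\sigma$. Let the proper moves, and idle moves $(w,\top,0,w)$, lead from each layer to the next. Add a last track with scan guard $\bot$, entered with offset $-\delta$ from the last copy of $v$.

Put $\sigma^0_v=\bot$. Let $\sigma^{i+1}_v$ hold at $q$ if there is a $\sigma^i$-path from $(v,q)$ to $(v,q+1)$. By induction, $\sigma^i_v$ at $q$ implies $(v,q)\leadsto(v,q+1)$. It also implies $\sigma^{i+1}_v$ at $q$.

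Let $\Gamma_k$ be the restriction of the system to tracks $1,\dots,k$. We prove the following by induction on $k$.

$(*)_k$ If $(v,q)\leadsto(v,q+1)$ in $\Gamma_k$, then $\sigma^{2k}_v$ holds at $q$.

We first note a consequence. If $(v,p)\leadsto(v,p')$ in $\Gamma_k$, then weakening gives $(v,q)\leadsto(v,q+1)$ in $\Gamma_k$ for all $q\in[p,p')$. So, given $(*)_k$, we can pass from the first to the last visit of any track by scanning or weakening. Every path of $\Gamma_k$ can thus be replaced by a $\sigma^{2k}$-path with at most $k-1$ proper moves.

The case $k=0$ is vacuous. Assume $(*)_{k-1}$, and take a path of $\Gamma_k$ from $(k,q)$ to $(k,q+1)$. Consider its first visit to track $k$ beyond position $q$, and the preceding visit to track $k$. Between them lies either a single move, or a path of $\Gamma_{k-1}$ with one move on each side. Shorten the inner path as above, and add weakenings at both ends. We obtain a $\sigma^{2k-2}$-path from $(k,q)$ to $(k,q+1)$ with at most $k$ proper moves. Hence $\sigma^{2k-1}_k$ holds at $q$.

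Now take any path of $\Gamma_k$. If it visits track $k$, replace the part between the first and last visits by weakenings or $\sigma_k^{2k-1}$-scans. Shorten the remaining parts, which lie in $\Gamma_{k-1}$. The result is a $\sigma^{2k-1}$-path with at most $2k$ proper moves. This proves $(*)_k$.

By $(*)_n$, reachability coincides with the existence of a $\sigma^{2n}$-path. We have applied Lemma 7.2 $O(n^2)$ times, each time to a system of polynomial size. ∎

*Proof of Theorem 7.1.* For each statement $E$, extend $\Gamma_E$ with tracks $\mathit{in}$, $\mathit{out}$ and $\mathit{err}$, and with the following moves:

- $(\mathit{in},\neg\mathsf Y\top,0,v)$ for every track $v$ of $\Gamma_E$;
- $(\mathit{in},\top,0,s)$ and $(s,\top,-1,\mathit{out})$, if the rule has a trigger;
- $(u,\theta\wedge\neg\mathsf X^c\top,0,\mathit{err})$ for every move $(u,\theta,c,v)$ of $\Gamma_E$ with $c>0$;
- $(\mathit{err},\top,1,\mathit{err})$ and $(\mathit{err},\top,0,\mathit{out})$.

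By Lemma 5.2, $E$ holds for the trigger that ends at $t$ exactly when $(\mathit{in},t)\not\leadsto(\mathit{out},t)$. For a triggerless rule, the same condition, at any $t$, says that $E$ has a match. Lemma 7.3 gives a formula $\varphi_E$ for this condition.

A rule with a trigger says that $\mathsf e(x_0,\nu_0)\to\bigvee_j\varphi_{E_j}$ holds at every position. A triggerless rule says that $\bigvee_j\varphi_{E_j}$ holds at the last position. Take the conjunction over all rules, together with the formula for plans.

If $P$ is qualitative, all offsets lie in $\{-1,0,1\}$. The numbers $C$ in Lemma 7.2 are then polynomial, so every shift can be unfolded into single steps. ∎

**Corollary 7.4.** *The solutions of every qualitative problem are recognized by an unambiguous finite automaton of singly exponential size.*

*Proof.* Take the usual automaton of the LTL+P formula, which guesses the set of subformulas true at each position [VW94]. On a finite word, the local consistency conditions and the conditions at the two ends force the correct guess. So each word has at most one accepting run. ∎

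## 8. Conclusions

Among the fragments of qualitative timeline-based planning that are defined by the form of their rules, those with singly exponential DFAs are exactly those that translate into pure-past LTL in polynomial time. They are the fragments of logarithmic index. With future operators and binary shifts, a polynomial translation exists for every discrete-time planning problem.

Two limits should be stated. First, the characterization concerns automata and formulas. It does not prove that the games of every fragment with large index are computationally hard. Second, our formulas share subformulas, and we do not know whether they can be written as trees of polynomial size over the same propositions. With one new proposition per subformula, they do become ordinary formulas of polynomial length whose models correspond one-to-one to the solutions.

## Appendix A. Proof of Lemma 6.3

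Let $n=|V|$, and let
$$L(r)=\{(u,v):(u,r)\leadsto_r(v,r)\}.$$
We first prove the lemma when $L$ is given as a signal. We then use this case repeatedly to construct $L$.

### A.1. Cells from loops

**Lemma A.1.** *Lemma 6.3 holds if $L$ is given as a signal.*

*Proof.* Let $\beta_v(r)$ be the least position of a source that reaches $(v,r)$ through positions at most $r$, or $+\infty$ if there is none. Let $\alpha_u(r)$ be the greatest position of a target so reached from $(u,r)$, or $-\infty$ if there is none. Then
$$v\in B(t,r)\iff\beta_v(r)\le t,\qquad u\in A(t,r)\iff\alpha_u(r)>t. \tag{3}$$

Define
$$\mathrm{Pre}_v(r)=\{u:(u,r-1)\leadsto_r(v,r)\},\qquad \mathrm{Suc}_u(r)=\{v:(u,r)\leadsto_r(v,r-1)\},$$
both empty for $r=0$. Split a path at its first or last visit to position $r$, respectively. This computes the two sets from $L(r-1)$, $L(r)$, and the edges between the two positions. So they are signals.

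*Step 1: registers.* We keep the numbers $\alpha$ and $\beta$ in a list of *registers* $R_1,\dots,R_m$, with $m$ polynomial in $n$. Each register has type min or max. The value $R_i(r)$ is the minimum or maximum of a set of *operands*, selected by a signal. The possible operands are the number $r$ and, for $r>0$, the values $R_{i'}(r-1)$ with $i'\le i$. We put $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The register values are not themselves signals.

For $\alpha$, use max registers $\alpha_u^i$, for $0\le i\le n$, ordered by $i$ first. The operands of $\alpha^i_u(r)$ are:

- $r$, if $(u,r)\leadsto_r$ a target at position $r$;
- $\alpha_u^i(r-1)$;
- $\alpha_v^{i-1}(r-1)$ for $v\in\mathrm{Suc}_u(r)$, if $i>0$.

By induction and weakening, $\alpha_u^i(r)\le\alpha_u(r)$.

Conversely, take a path witnessing $\alpha_u(r)=q$. Put $v_r=u$. For $q\le p<r$, let $(v_p,p)$ be the node that follows the last visit to position $p+1$. Then $v_p\in\mathrm{Suc}_{v_{p+1}}(p+1)$, and $(v_q,q)\leadsto_q$ the target. If a track occurs twice in this sequence, we can use it at all the positions in between, by weakening. So we may assume that the track changes fewer than $n$ times. Hence $\alpha_u^n(r)=\alpha_u(r)$.

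For $\beta$, split a path just before its first visit to $r$. This shows that $\beta_v(r)$ is the minimum of:

- the values $\beta_u(r-1)$ for $u\in\mathrm{Pre}_v(r)$;
- $r$, if a source at position $r$ satisfies $\leadsto_r(v,r)$.

This recurrence may be cyclic in the tracks, so we rename its registers. Define the key
$$K_v(r)=\{u:(u,v)\in L(r)\}.$$
Tracks with equal keys reach each other at $r$, and so have equal values of $\beta$. Moreover,
$$u\in\mathrm{Pre}_v(r)\implies K_u(r-1)\subseteq K_v(r). \tag{4}$$
Indeed, if $w\in K_u(r-1)$, then $(w,r)\to(w,r-1)\leadsto_r(u,r-1)\leadsto_r(v,r)$.

Store the at most $n$ current keys by Lemma 6.2. A key enters when it was not current at $r-1$, and it is kept while it remains current. Use one min register for each pair (size, slot), in lexicographic order. Keep $\beta_v(r)$ in the register given by the size and slot of $K_v(r)$. Unused registers have no operands.

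By (4), an operand $\beta_u(r-1)$ has either a key of smaller size or the same key. In the latter case, its slot at $r-1$ was no higher than its slot at $r$. So every operand comes from the same register or an earlier one, as required.

*Step 2: comparisons.* The condition $R_i(r)=+\infty$ is a monotone Boolean combination of the same conditions on the operands. So is $R_i(r)=-\infty$. By Lemma 6.1, these conditions are signals. They determine how any $R_i(r-1)$ compares with $r$ and with $\pm\infty$.

Likewise, $R_i(r)\le R_j(r)$ is a monotone Boolean combination of comparisons between operands. Those not yet known have the form $R_{i'}(r-1)\le R_{j'}(r-1)$, with $i'\le i$ and $j'\le j$. Apply Lemma 6.1 to the pairs $(i,j)$ in lexicographic order. All the comparisons are then signals.

*Step 3: cells.* For $-1\le t\le r$, define the *signature*
$$\mathrm{sig}(t,r)=\{i:R_i(r)\le t\}.$$
Signatures increase with $t$, so there are at most $M=m+1$ of them. Let $\mathrm{cell}(t,r)$ be the number of different signatures among $\mathrm{sig}(-1,r),\dots,\mathrm{sig}(t,r)$.

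The signatures that occur at $r$ are $\{i:R_i(r)=-\infty\}$ and the sets $\{i:R_i(r)\le R_j(r)\}$ with $R_j(r)$ finite. By Step 2, their sorted list is a signal. Its length is $\mathrm{cell}(r,r)$. By (3), it gives the table of the sets $A$ and $B$.

For $t<r$, we have $R_i(r)\le t$ exactly when some operand (for type min) or every operand (for type max) is at most $t$. The operand $r$ is not at most $t$. Hence $\mathrm{sig}(t,r)$ is computed from $\mathrm{sig}(t,r-1)$ and signals. This gives the second table. It also shows that equal signatures remain equal, so $\mathrm{cell}(t,r)$ does not increase with $r$. ∎

### A.2. Computing the loops

**Lemma A.2.** *For every unit system, $L$ is a signal of polynomial cost.*

*Proof.* Replace each move $(u,\theta,c,v)$ with $c=\pm1$, other than weakening, by
$$(u,\top,0,u'),\qquad(u',\theta,c,v'),\qquad(v',\top,0,v),$$
where $u'$ and $v'$ are fresh tracks with their weakenings. This preserves $\leadsto_r$ between the old tracks.

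Now remove all the moves of offset $0$. In the remaining system, $(u,v)\in L(r)$ exactly when $u=v$, or there is a move $(u,\theta,1,v)$ with $\theta$ true at $r-1$. So $L$ is a signal. We put the removed moves back one at a time, each at polynomial cost.

Suppose that $L$ is known for $\Gamma$. Let $\Gamma'$, with loop relation $L'$, have the additional move $(y,\theta,0,y')$. In $\Gamma$, make $(y',q)$ a source and $(y,q)$ a target whenever $\theta$ holds at $q$. We claim that $(u,v)\notin L'(r)$ if and only if

$$(u,v)\notin L(r),\ \text{ and some }t\in[-1,r]\text{ is unrefuted at }r,\text{ with }u\notin A(t,r)\text{ and }v\notin B(t,r). \tag{5}$$

All paths in the following argument stay at positions at most $r$.

Assume (5). Let $X$ be the set of nodes reachable in $\Gamma$ from $(u,r)$ or from a source at a position $\le t$. It contains neither $(v,r)$ nor a target beyond $t$. Every new edge that starts in $X$ therefore ends in a source at a position $\le t$. So $X$ is closed in $\Gamma'$, and $(u,v)\notin L'(r)$.

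Conversely, assume $(u,v)\notin L'(r)$. Let $X'$ be the set of nodes reachable in $\Gamma'$ from $(u,r)$. Let $t$ be the last position of a target in $X'$, or $-1$ if there is none. By the new move and weakening, $X'$ contains all the sources at positions $\le t$. It contains neither $(v,r)$ nor a target beyond $t$. Thus (5) holds.

It remains to evaluate (5). Apply Lemma A.1 to $\Gamma$. The value $t=-1$ lies in cell $1$ and is never refuted.

Let $f_\rho(r)$ say that cell $\rho$ contains some $t\ge0$ that is unrefuted at $r$. By (2), $f_\rho(r)$ holds exactly when $A_\rho\cap B_\rho=\emptyset$ and one of the following holds:

- $\rho=\mathrm{cell}(r,r)$;
- $f_{\rho'}(r-1)$ holds for some old cell $\rho'$ that the table sends to $\rho$.

In the second case $\rho'\ge\rho$. Lemma 6.1 therefore defines these bits in decreasing order of $\rho$. Condition (5) is a Boolean function of them and of the known signals. ∎

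Lemmas A.1 and A.2 together prove Lemma 6.3.
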